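# More Training Data Never Hurts an Unconstrained Gaussian Denoiser Exactly When the Training Noise Variance Is Twice the Test Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on denoising networks suggest that extra training noise mitigates sample-wise double descent, but the linear model proposed for those experiments does not reproduce the effect. We study the unconstrained denoiser, which minimizes the noise-averaged squared training loss over all functions. For Gaussian noise with training variance twice the test variance, we prove that its expected test error is nonincreasing, convex, and in fact completely monotone in the number of training points. This holds in every dimension, for every data distribution with a finite second moment, and at every test point. We then prove a converse for additive noise with i.i.d. coordinates, assuming centered sub-exponential test noise and a regular training density. No other pair of noise distributions gives monotone error for all data distributions and test points. For Gaussian noise with any other variance ratio, including the usual ratio one, we construct high-dimensional distributions on which more data multiplies the in-distribution error by an arbitrarily large factor. The same can happen when the training variance is tuned optimally at every sample size.

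## 1 Introduction

A denoiser is usually trained by corrupting clean examples and learning to undo the corruption. The noise in the test data is imposed on us, but the noise used in training is our choice. Sonthalia & Nadakuditi (2023) showed that this choice interacts with the size of the training set. Their feedforward networks could get worse when given more data, and training with more noise than is present at test time mitigated the problem. Their theory, for linear maps and rank one data, accounts for the peak in the error. However, the peak survives optimal tuning of the noise in that model, and they left the mitigation as an open problem.

We ask whether training noise can guarantee that more data helps, whatever the data distribution. We work at the opposite end of the capacity scale from linear maps, with the denoiser that minimizes the noise-averaged training loss over all functions (Section 3). For this model the question has a complete answer. Such a guarantee exists, and it determines the training noise exactly (Section 4).

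**Contributions.** For the unconstrained denoiser, we prove the following.

1. With Gaussian test noise of variance $\sigma^2$ and Gaussian training noise of variance $2\sigma^2$, the expected error is completely monotone in the sample size. The data need only a finite second moment, and the test point is arbitrary (Theorem 1).
2. Within a broad class of additive noises with i.i.d. coordinates, this is the only pair that is monotone for all data distributions and test points. In particular, both noises are forced to be Gaussian (Theorem 2).
3. At every other Gaussian training variance, more data can increase the error by an arbitrarily large factor, even without distribution shift (Theorem 3). Optimal tuning does not prevent this (Theorem 4). These examples use sample sizes exponential in the dimension.

### 1.1 Related work

Kausik et al. (2024) extended the linear theory to low rank data and distribution shift. Ghane et al. (2026) treated full rank Gaussian data and optimized the training noise covariance. Cui & Zdeborová (2023) analyzed two-layer autoencoders on Gaussian mixtures, and Urfin et al. (2026) analyzed double descent for random feature denoisers. These results are asymptotic and need a model for the data. The unconstrained denoiser is a standard model of memorization in diffusion models, and its high-dimensional behavior has been studied by Biroli et al. (2024) and Latourelle-Vigeant et al. (2026).

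Viering et al. (2019) asked which learners have monotone learning curves. Positive answers for natural estimators include optimally tuned ridge regression with isotropic Gaussian inputs (Nakkiran et al., 2021) and Gaussian and Gamma maximum likelihood, for which Sellke & Yin (2025) prove complete monotonicity. Both assume a parametric family. Pestov (2022) and Bousquet et al. (2022) obtain distribution-free monotonicity in classification with specially designed algorithms. Theorem 1 is distribution-free and concerns plain loss minimization.

The closest mathematical precedent is Leung & Barron (2006), building on Stein (1981) and George (1986). They showed that the risk of an exponentially weighted average simplifies at temperature $4\sigma^2$, which corresponds to our doubled variance. They and later authors, such as Dalalyan (2022), use this to prove oracle inequalities for a fixed dictionary. Their identity is our Lemma 1. To our knowledge, its consequence for learning curves and the converse theorems are new.

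We also borrow several proof devices. Lemma 2 uses the classical exponential race, or Gumbel-max trick. The quantity in that lemma also appears in soft best-of-$n$ sampling (Mayrink Verdun et al., 2025). Lemma 4 uses tilting in the manner of Bahadur & Ranga Rao (1960), and Lemma 7 adapts the truncation argument of Chatterjee & Diaconis (2018). Our counterexamples use random coding and are guided by the random energy picture of Biroli et al. (2024).

## 2 Problem Set Up

Let $x_1,\dots,x_N\in\mathbb R^M$ be clean training points drawn from a distribution $P$. Given training noise $\zeta\in\mathbb R^M$, the training loss is

$$
\mathcal L(f)=\frac1N\sum_{i=1}^N\mathbb E_\zeta\|x_i-f(x_i+\zeta)\|^2. \tag{1}
$$

Let $f_N$ be the trained denoiser. Given test noise $\xi\in\mathbb R^M$, its error at a clean test point $x$ and its in-distribution error are

$$
R_N(P,x)=\mathbb E\|f_N(x+\xi)-x\|^2,\qquad R_N(P)=\int R_N(P,x)\,P(dx). \tag{2}
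$$

The expectation is over $\xi$ and the training set.

**For which training noises is the error in Equation 2 guaranteed not to increase with $N$?**

### 2.1 Signal to Noise Ratio (SNR)

When $\xi\sim\mathcal N(0,\sigma^2I)$ and $\zeta\sim\mathcal N(0,\tau I)$, with $\sigma,\tau>0$, we write $R_N(P,x;\tau)$ and $R_N(P;\tau)$. If SNR is measured as a ratio of norms, then $\tau=2\sigma^2$ shrinks the training SNR to $1/\sqrt2$ times the test SNR.

## 3 Theoretical Problem Assumptions

### 3.1 Assumptions about the data

**Assumption 1.** *The training points are i.i.d. from $P$, and $\int\|u\|^2P(du)<\infty$.*

### 3.2 Assumptions about the noise

Theorems 1, 3 and 4 concern Gaussian noise. Theorem 2 ranges over the following class.

**Assumption 2.** *Both noises are independent of the data and have i.i.d. coordinates whose laws do not depend on $M$. Moreover:*

1. *$\xi_1$ has mean zero and positive variance, and $\mathbb Ee^{t|\xi_1|}<\infty$ for some $t>0$.*
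2. *$\zeta_1$ has density $e^{-V}$, where $V\in C^1(\mathbb R)$ and $|V'(z)|\le C(1+|z|)$ for some $C$.*

This allows uniform, Laplace or discrete bounded test noise, and logistic or Student training noise.

### 3.3 Assumption about the model and training algorithm

**Assumption 3.** *The denoiser $f_N$ minimizes Equation 1 over all measurable functions. We take its continuous version,*

$$
f_N(y)=\sum_{i=1}^Nw_i(y)x_i,\qquad w_i(y)\propto\exp\Big(-\sum_{j=1}^MV(y_j-x_{ij})\Big),\qquad\sum_iw_i(y)=1. \tag{3}
$$

Equation 3 is the conditional mean of the clean training point given its noisy version. For Gaussian training noise, $w_i(y)\propto e^{-\|y-x_i\|^2/2\tau}$.

**Remark 1.** The excess loss $\mathcal L(f)-\mathcal L(f_N)$ is the squared $L^2$ distance from $f$ to $f_N$ under the law of the training input. For Gaussian noise with $\tau>\sigma^2$, the density of $x+\xi$ is at most a constant times the density of that law. So, for a fixed training set and test point, any networks whose losses tend to the minimum have test errors tending to that of $f_N$.

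**Remark 2.** Equation 1 models noise that is resampled during training. Sonthalia & Nadakuditi (2023) use one fixed noise draw per point. We make no claim about that objective or about networks of a fixed size.

## 4 Theoretical Results and Consequences

Assumptions 1 and 3 are in force unless stated otherwise. Write $\Delta R_N=R_{N+1}-R_N$.

**Theorem 1 (Doubling removes double descent).** *Let $\xi\sim\mathcal N(0,\sigma^2I)$ and $\zeta\sim\mathcal N(0,2\sigma^2I)$, and fix any $x\in\mathbb R^M$.*

*(a) There are a constant $R_\infty(P,x)$ and a positive measure $\mu$ on $(0,1)$ such that*

$$
R_N(P,x;2\sigma^2)=R_\infty(P,x)+\int t^N\mu(dt)\qquad\text{for all }N\ge1. \tag{4}
$$

*Hence $(-1)^k\Delta^kR_N\ge0$ for all $k,N\ge1$. These inequalities are strict unless $P$ is a point mass.*

*(b) Suppose instead that the training set is a uniformly random subset of size $N$ from any fixed list of $n$ points. Then the expected error at $x$ is nonincreasing for $1\le N\le n$.*

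**Theorem 2 (No other noise pair does).** *Under Assumption 2, the following are equivalent.*

1. *For every $M$, every $P$ supported on two points of $\mathbb R^M$, and every $x\in\mathbb R^M$, the sequence $R_N(P,x)$ is nonincreasing.*
2. *For some $\sigma>0$, we have $\xi_1\sim\mathcal N(0,\sigma^2)$ and $\zeta_1\sim\mathcal N(0,2\sigma^2)$.*

Theorem 2 allows test points outside the support of $P$, and it does not measure the size of the failure. For Gaussian noise, the next result removes both limitations.

**Theorem 3 (Every other variance fails by an unbounded factor).** *Let both noises be Gaussian. Let the training variances $\tau_N$ converge to some $\tau\in(0,\infty)$ with $\tau\ne2\sigma^2$. For every $L>1$, there are a dimension $M$, a finitely supported $P$ on $\mathbb R^M$, and sizes $N<N'$ such that*

$$
R_{N'}(P;\tau_{N'})>L\,R_N(P;\tau_N).
$$

**Theorem 4 (Optimal tuning also fails).** *Let both noises be Gaussian. For every $L>1$, there are a dimension $M$, a finitely supported $P$ on $\mathbb R^M$, and sizes $N<N'$ such that*

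$$
\inf_{\tau>0}R_{N'}(P;\tau)>L\inf_{\tau>0}R_N(P;\tau).
$$

### 4.1 Data Distributions

Theorem 1 holds at each test point, so it can be averaged over any test distribution with a finite second moment. More data therefore cannot hurt in expectation, even if they come from the wrong distribution. Part (b) needs no sampling model for the data. It covers the usual experiment of training on random fractions of a fixed dataset.

### 4.2 Insights and Phenomena

#### 4.2.1 Double Descent Curves

With doubled variance, the case $k=1$ of Theorem 1 excludes every peak. The case $k=2$ says that each new point helps no more than the previous one. If the variance ratio is changed to $1.99$ or $2.01$, the supremum of $R_{N'}(P)/R_N(P)$ over dimensions, distributions and $N<N'$ becomes infinite. So heavier noise is not always safer. Theorem 3 also rules out schedules, depending on $N$ alone, that gradually lower the training variance to the test variance.

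#### 4.2.2 Optimal Amount of Noise

In isotropic ridge regression, optimal tuning is what removes double descent. Here the optimally tuned curve can rise by any factor, while one fixed choice never rises. The fixed choice need not minimize the error, and in general it does not reach the Bayes error as $N\to\infty$. The following bounds limit its cost in two settings.

**Proposition 1.** *Let both noises be Gaussian.*

*(a) If $\tau\le2\sigma^2$, then $R_N(P,x;2\sigma^2)\le R_N(P,x;\tau)+4\sigma^2\log N$.*

*(b) If $P$ is Gaussian, with any covariance, then $\lim_NR_N(P;2\sigma^2)$ is at most $9/8$ times the Bayes error.*

Part (a) follows from the argument of Leung & Barron (2006). It shows that when $\log N=o(M)$, no smaller training variance improves the asymptotic error per coordinate.

## 5 Proof of Theorem 1

Sections 5–7 state the lemmas and deduce the theorems from them. Appendix A proves the lemmas and Proposition 1.

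### 5.1 Step 1: Write the error as a weighted distance.

For an input $y$, put $e_i=\|y-x_i\|^2$ and

$$
\bar e(y)=\sum_iw_ie_i,\qquad\mathcal V(y)=\sum_iw_i\|x_i-f_N(y)\|^2 .
$$

**Lemma 1** (Leung & Barron, 2006). *For fixed training points, Gaussian noises, and $y=x+\xi$,*

$$
\mathbb E_\xi\|f_N(y)-x\|^2=\mathbb E_\xi\bar e(y)-M\sigma^2+\Big(\frac{2\sigma^2}{\tau}-1\Big)\mathbb E_\xi\mathcal V(y).
$$

### 5.2 Step 2: Average over the training set.

**Lemma 2.** *Fix $y$. For $X\sim P$, let $e=\|y-X\|^2$ and $\omega=\exp(-e/2\tau)$. Define*

$$
\phi_y(t)=\mathbb E\exp(-t\omega),\qquad g_y(t)=\frac{\mathbb E[e\,\omega\exp(-t\omega)]}{\mathbb E[\omega\exp(-t\omega)]}.
$$

*Then $g_y'\ge0$, with strict inequality unless $e$ is almost surely constant. Moreover,*

$$
\mathbb E\,\bar e(y)=g_y(0)+\int_0^\infty\phi_y(t)^Ng_y'(t)\,dt .
$$

### 5.3 Step 3: Set the training variance to $2\sigma^2$.

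The last term of Lemma 1 now vanishes, and we obtain the exact formula

$$
R_N(P,x;2\sigma^2)=\mathbb E_\xi g_{x+\xi}(0)-M\sigma^2+\mathbb E_\xi\int_0^\infty\phi_{x+\xi}(t)^Ng'_{x+\xi}(t)\,dt. \tag{5}
$$

Since $0<\phi_y(t)<1$ for $t>0$, this has the form of Equation 4. It follows that $(-1)^k\Delta^kR_N=\int t^N(1-t)^k\mu(dt)$. If the support of $P$ contains two points, then $\|y-X\|$ can be constant only when $y$ lies on their bisecting hyperplane. That event has probability zero, so $\mu\ne0$. This proves (a).

For (b), fix $y$ and at least two training points. Deleting point $i$ changes $\bar e$ to $\bar e_{-i}=(\bar e-w_ie_i)/(1-w_i)$. Therefore

$$
\sum_i(\bar e_{-i}-\bar e)=\sum_iw_i\frac{\bar e-e_i}{1-w_i}=-\operatorname{Cov}_{i\sim w}\Big(e_i,\frac1{1-w_i}\Big)\ge0,
$$

because $e_i$ and $w_i$ are oppositely ordered. Deleting a uniformly random point from a uniformly random subset gives a uniformly random smaller subset. Lemma 1 now gives (b). $\square$

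## 6 Proof of Theorem 2

Theorem 1 shows that statement 2 implies statement 1. Throughout this section we assume statement 1. Let $S(z)=1/(1+e^{-z})$, and let $\operatorname{logit}$ be its inverse.

### 6.1 Step 1: Deduce convexity from monotonicity.

For $x,v\in\mathbb R^M$, define

$$
\ell_{x,v}=\sum_j\big[V(x_j+\xi_j)-V(x_j+\xi_j-v_j)\big],\qquad\psi(z)=\|v\|^2S(z)^2-2\langle x,v\rangle S(z).
$$

Suppose a fraction $p$ of the training points equal $v$ and the rest equal $0$. Then the output at $x+\xi$ is $vS(\ell_{x,v}+\operatorname{logit}p)$. Its error is $\|x\|^2+r(p)$, where

$$
r(p)=\mathbb E\,\psi(\ell_{x,v}+\operatorname{logit}p).
$$

**Lemma 3.** *For all $M$, $x$ and $v$, the function $r$ is convex on $(0,1)$.*

### 6.2 Step 2: Turn convexity into an equation.

By Assumption 2, there is $v_0>0$ such that

$$
\Lambda_{x,v}(\gamma)=\log\mathbb Ee^{\gamma\ell_{x,v}}
$$

is finite for $|\gamma|<2$ whenever $\max_j|v_j|\le v_0$. We consider only such $v$. Put

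$$
D_{x,v}(\gamma)=2\langle x,v\rangle-(1-\gamma)\|v\|^2 .
$$

**Lemma 4.** *Let $0<\gamma<1$. If $\ell_{x,v}$ is not almost surely constant and $\Lambda'_{x,v}(\gamma)=0$, then $D_{x,v}(\gamma)=0$.*

### 6.3 Step 3: Reduce to one coordinate.

Both $\Lambda'$ and $D$ are sums over coordinates. Since Lemma 4 holds in every dimension, the summands must be proportional.

**Lemma 5.** *For each $\gamma\in(0,1)$ there is $\kappa(\gamma)\ne0$ such that $\Lambda'_{x,v}(\gamma)=\kappa(\gamma)D_{x,v}(\gamma)$ for all scalars $x$ and $|v|\le v_0$.*

### 6.4 Step 4: Identify the two noise laws.

All variables are now scalar. As $v\to0$, we have $\ell_{x,v}/v\to V'(x+\xi)$, and dominated convergence gives

$$
\Lambda'_{x,v}(\gamma)/v\to\mathbb EV'(x+\xi). \tag{6}
$$

Lemma 5 therefore yields $\mathbb EV'(x+\xi)=2\kappa(\gamma)x$. In particular, $\kappa$ does not depend on $\gamma$. Integrating in $\gamma$ and using analyticity,

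$$
\Lambda_{x,v}(\gamma)=\kappa\gamma(2xv-v^2)+\kappa\gamma^2v^2/2,\qquad|\gamma|<2 .
$$

Thus $\kappa>0$, and $\ell_{x,v}$ is Gaussian with variance $\kappa v^2$. Divide by $v$ and let $v\to0$. With $U(z)=V'(z)-2\kappa z$, we obtain

$$
U(x+\xi)+2\kappa\xi\sim\mathcal N(0,\kappa)\qquad\text{for every }x. \tag{7}
$$

Let $\varphi$ be the characteristic function of $\xi$. Take characteristic functions in Equation 7 and average over $x\in[-T,T]$. The averages of $e^{itU(x+\xi)}$ and $e^{itU(x)}$ differ by at most $|\xi|/T$, so

$$
e^{-\kappa t^2/2}\le|\varphi(2\kappa t)|+\mathbb E|\xi|/T .
$$

Letting $T\to\infty$ shows that $\varphi$ has no real zeros.

Equation 7 also gives $\mathbb EU(x+\xi)=0$ for every $x$. The function $U$ grows at most linearly and $\xi$ has all moments, so this says that $\varphi\,\widehat U=0$ as a tempered distribution. Since $\varphi$ is smooth and never zero, $U=0$.

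Hence $V'(z)=2\kappa z$, which means $\zeta_1\sim\mathcal N(0,1/(2\kappa))$. Equation 7 now reads $\xi_1\sim\mathcal N(0,1/(4\kappa))$. $\square$

## 7 Proof of Theorems 3 and 4

By scaling, take $\sigma=1$, and write $\lambda=1/\tau$.

Lemma 1 suggests the constructions. The weights favor a small value of $\bar e$, and for $\tau\ne2$ this misjudges the error of an average of many points. For $\tau>2$, a single mediocre neighbor can displace an accurate average. For $\tau<2$, an inaccurate average can displace a good neighbor.

Both constructions use a random codebook $c_1,\dots,c_K$, drawn independently and uniformly from $\{\pm a\}^d$. We fix the scalar parameters and let $d\to\infty$. Probabilities and expectations include the codebook. This suffices, because an inequality $\mathbb ER_{N'}>L\,\mathbb ER_N$ implies $R_{N'}>L\,R_N$ for at least one codebook.

### 7.1 Step 1: Analyze one binary coordinate.

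Let $X$ be uniform on $\{\pm a\}$ and $Y=X+\xi$. Define

$$
F(\lambda)=\mathbb E\log\cosh(\lambda aY)-\lambda a^2,\qquad B(\lambda)=\mathbb E\big(a\tanh(\lambda aY)-X\big)^2,
$$

$$
H(\lambda)=-2F'(\lambda),\qquad I(\lambda)=-F(\lambda)-\lambda H(\lambda)/2. \tag{8}
$$

Also put $\delta=e^{-a^2/2}/(2a\sqrt{2\pi})$.

**Lemma 6.**

*(a) $H$ is strictly decreasing and $H(1)=0$. For $0<\lambda_0<\lambda$, we have $I(\lambda_0)>0$ and*

$$
0<I(\lambda)-I(\lambda_0)<\lambda\big(H(\lambda_0)-H(\lambda)\big)/2 .
$$

*(b) Fix $\lambda>1/2$. As $a\to\infty$, $H(\lambda)=O(\delta)$ and $B(\lambda)/\delta\to\infty$.*

*(c) Fix $0<\lambda<1/2$. As $a\to\infty$, $H(\lambda)/B(\lambda)\to\infty$.*

*(d) Fix $0<p<1/2$ and let $\lambda(p)=\frac1{2a^2}\log\frac{1-p}p$. At $\lambda=\lambda(p)$, as $a\to\infty$,*

$$
B/a^2\to4p^2,\qquad H/a^2\to4p,\qquad F\to-\log(2(1-p)),\qquad I\to\log2-h(p),
$$

*where $h(p)=-p\log p-(1-p)\log(1-p)$.*

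### 7.2 Step 2: Average many random points.

Nonnegative random variables $Z_d$ have *rate $c$* if $d^{-1}\log Z_d\to c$ in probability. They have *rate at most $c$* if $\mathbb P(Z_d>e^{(c+\epsilon)d})\to0$ for every $\epsilon>0$.

**Lemma 7.** *Let $c,u_1,u_2,\dots$ be independent and uniform on $\{\pm a\}^d$, and let $y=c+\xi$. Let $(p_i)$ be a random finite probability vector independent of all of these. Suppose that $\lambda_d\to\lambda>0$ and that $\sum_ip_i^2$ has rate at most $-r$, where $r>I(\lambda)$. Put*

$$
Z=\sum_ip_ie^{\lambda_d\langle y,u_i-c\rangle},\qquad m=\frac1Z\sum_ip_ie^{\lambda_d\langle y,u_i-c\rangle}u_i .
$$

*Then $Z$ has rate $F(\lambda)$. Moreover, in probability,*

$$
\|m-c\|^2/d\to B(\lambda),\qquad2\langle y,c-m\rangle/d\to H(\lambda).
$$

### 7.3 Step 3: Let a neighbor displace the average.

Fix $a,s,\eta,\lambda>0$ and set

$$
r=I(\lambda)+2\eta,\qquad K=\lceil e^{rd}\rceil,\qquad N=\lceil e^{(r-\eta)d}\rceil,\qquad N'=2K.
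$$

Let $P$ be uniform on the $2K$ labelled points $(c_k,\pm s\sqrt d/2)\in\mathbb R^{d+1}$. We call the two points with label $k$ *twins*.

**Lemma 8.** *If $\lambda_d\to\lambda$, then $\mathbb ER_N(P;1/\lambda_d)/d\to B(\lambda)$. Suppose also that $0<\lambda_1\le\lambda$ satisfies*

$$
r+F(\lambda_1)+\lambda_1s^2/2<0, \tag{9}
$$

*and put $J=H(\lambda_1)^2/(4a^2+4+s^2)$. Then*

$$
\liminf_d\frac1d\,\mathbb E\inf_{\tau\le1/\lambda_1}R_{N'}(P;\tau)\ge\frac{s^2}5,\qquad\liminf_d\frac1d\,\mathbb E\inf_{\tau>0}R_{N'}(P;\tau)\ge\frac{\min(s^2,J)}{10}.
$$

*Proof of Theorem 3 for $\tau>2$.* Take $s^2=H(\lambda)/2$ and $\eta=\lambda H(\lambda)/16$. At $\lambda_1=\lambda$, the left side of Equation 9 equals $-\lambda H(\lambda)/8<0$. By continuity, Equation 9 holds for some $\lambda_1<\lambda$, and then $\tau_{N'}\le1/\lambda_1$ for large $d$. By Lemma 8, the ratio of the expected errors at $N'$ and $N$ is asymptotically at least $H(\lambda)/(10B(\lambda))$. By Lemma 6(c), this exceeds $L$ for large $a$. $\square$

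*Proof of Theorem 4.* Fix $\rho>\sqrt{20L}$. For small $p$, take

$$
q=\rho p,\qquad\lambda=\lambda(p),\qquad\lambda_1=\lambda(q),\qquad s=2aq,\qquad\eta=p.
$$

By Lemma 6(d), as $a\to\infty$ the left side of Equation 9 tends to

$$
-h(p)+2p-\log(1-q)+q^2\log\frac{1-q}q=-p\log(1/p)+O_\rho(p).
$$

Fix $p$ so small that this is negative and $q<1/2$. We have $J/a^2\to4q^2/(1+q^2)$ and $B(\lambda)/a^2\to4p^2$. So, for large $a$, Equation 9 holds and

$$
\frac{\min(s^2,J)}{10B(\lambda)}>\frac{\rho^2}{20}>L .
$$

Apply Lemma 8, together with $\inf_\tau R_N(P;\tau)\le R_N(P;1/\lambda)$. $\square$

### 7.4 Step 4: Let the average displace a neighbor.

Now let $\lambda>1/2$, and fix $\lambda_0\in(1/2,\min(\lambda,1))$. Write

$$
H_0=H(\lambda_0)>0,\qquad H_1=H(\lambda),\qquad\Gamma=I(\lambda)-I(\lambda_0).
$$

By Lemma 6(a), we can choose $s>0$ with

$$
H_1+2\Gamma/\lambda<s^2<H_0. \tag{10}
$$

Set

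$$
G=\Gamma+2H_0,\qquad b^2=\frac{4G}{\lambda_0(1-\lambda_0)},\qquad\varepsilon=\frac{\delta}{a^2}.
$$

By Lemma 6(a,b), both $s^2$ and $b^2$ are $O(\delta)$. Take $a$ large enough that $\varepsilon\le1/3$ and $\lambda_0(1+b^2)\le(1+\lambda_0)/2$.

Let $K=\lceil e^{I(\lambda_0)d}\rceil$. To sample from $P$, draw $k\in\{1,\dots,K\}$, $u\in\{\pm a\}^d$ and $v\in\{\pm b\}^d$ independently and uniformly. Then return one of the following points of $\mathbb R^d\times\mathbb R^d\times\mathbb R$.

| Type | Point | Probability |
|---|---|---|
| Anchor with label $k$ | $(c_k,0,0)$ | $(1-\varepsilon)/2$ |
| Satellite with label $k$ | $(c_k,v,s\sqrt d)$ | $(1-\varepsilon)/2$ |
| Background | $(u,0,s\sqrt d)$ | $\varepsilon$ |

Take $N=dK$ and $N'=\lceil e^{(I(\lambda)+H_0)d}\rceil$, so that $N<N'$ for large $d$. With $N$ points, a noisy satellite is sent to its anchor. With $N'$ points, the background takes over.

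**Lemma 9.** *If $\lambda_d\to\lambda$, then*

$$
\limsup_d\frac{\mathbb ER_N(P;1/\lambda_d)}d\le b^2+s^2+\varepsilon(4a^2+4b^2+s^2),\qquad\liminf_d\frac{\mathbb ER_{N'}(P;1/\lambda_d)}d\ge\frac{B(\lambda)}3 .
$$

*Proof of Theorem 3 for $\tau<2$.* Use the first bound with $\lambda_d=1/\tau_N$ and the second with $\lambda_d=1/\tau_{N'}$. The first is $O(\delta)$, while $B(\lambda)/\delta\to\infty$. Choose $a$ large and then $d$ large. $\square$

## 8 Conclusion

For the unconstrained denoiser, training noise alone can rule out sample-wise double descent for all data with a finite second moment. Within the class of Assumption 2, the error is always monotone exactly when both noises are Gaussian and the training variance is doubled. Every other Gaussian variance, and even the optimally tuned one, allows the error to rise by an arbitrarily large factor. It remains open how much of the guarantee survives for networks of a fixed size, or with finitely many noise draws per training point.

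## A Proofs

### A.1 Doubled variance

**Proof of Lemma 1.** The function $f_N$ and its first derivatives are bounded. Differentiating Equation 3 gives $\operatorname{div}f_N=\mathcal V/\tau$. Gaussian integration by parts then gives

$$
\mathbb E\|f_N(y)-x\|^2=\mathbb E\|f_N(y)-y\|^2+\frac{2\sigma^2}\tau\mathbb E\mathcal V(y)-M\sigma^2 .
$$

Substitute $\|f_N(y)-y\|^2=\bar e(y)-\mathcal V(y)$. $\square$

**Proof of Lemma 2.** Both $\omega$ and $e\,\omega$ are bounded, so $g_y$ is continuously differentiable on $[0,\infty)$. Its derivative is $-\operatorname{Cov}(e,\omega)$ under the law reweighted by $\omega\exp(-t\omega)$. Since $\omega$ is a strictly decreasing function of $e$, the claims about $g_y'$ follow.

Let $\omega_i=\exp(-e_i/2\tau)$. Let $E_i$ be independent standard exponential variables, and put $T_i=E_i/\omega_i$. Given the data, the index $i_*$ of the smallest $T_i$ equals $i$ with probability $w_i$. Thus $\mathbb E\bar e=\mathbb Ee_{i_*}$.

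The pairs $(e_i,T_i)$ are i.i.d., and Bayes' rule gives $\mathbb E[e_i\mid T_i=t]=g_y(t)$. Conditioning on all the $T_i$ and then using Tonelli's theorem,

$$
\mathbb E\bar e=\mathbb Eg_y\big(\min_iT_i\big)=g_y(0)+\int_0^\infty g_y'(t)\,\mathbb P\big(\min_iT_i>t\big)\,dt .
$$

The last probability is $\phi_y(t)^N$. $\square$

**Proof of Proposition 1.** (a) At variance $2\sigma^2$, the weights satisfy $e_i\le\min_je_j+4\sigma^2\log(1/w_i)$. Averaging gives $\bar e\le\min_je_j+4\sigma^2\log N$. At any variance $\tau\le2\sigma^2$, Lemma 1 bounds the error below by $\mathbb E\min_je_j-M\sigma^2$. Combine the two bounds.

(b) Take $\sigma=1$. By Equation 5, the limit is $\mathbb Eg_{X+\xi}(0)-M$ with $X\sim P$. An eigendirection of the covariance with variance $s$ contributes

$$
\frac{4(s+1)}{(s+2)^2}+\frac{2s}{s+2}-1=\frac s{s+1}\Big(1+\frac s{(s+2)^2}\Big).
$$

The Bayes error in that direction is $s/(s+1)$, and $s/(s+2)^2\le1/8$. $\square$

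### A.2 General noise

**Proof of Lemma 3.** The function $r$ is smooth on $(0,1)$ and extends continuously to $[0,1]$. For $P=(1-p)\delta_0+p\delta_v$,

$$
R_N(P,x)-\|x\|^2=\mathbb E\,r\big(\mathrm{Bin}(N,p)/N\big).
$$

This sequence is nonincreasing and converges to $r(p)$, so every term is at least $r(p)$. Voronovskaya's theorem (Lorentz, 1953) states that, for bounded $r$ twice differentiable at $p$,

$$
N\big[\mathbb E\,r(\mathrm{Bin}(N,p)/N)-r(p)\big]\to p(1-p)r''(p)/2 .
$$

Hence $r''(p)\ge0$. $\square$

**Proof of Lemma 4.** We use the local limit theorem in the following form. Let $\Sigma_n$ be a sum of $n$ i.i.d. centered variables with variance $\varsigma^2\in(0,\infty)$. Let $\chi$ be continuous and exponentially decaying at $\pm\infty$. If the summands are nonlattice, then for every $t$,

$$
\varsigma\sqrt{2\pi n}\;\mathbb E\chi(\Sigma_n+t)\to\int\chi .
$$

If they lie in $b+\nu\mathbb Z$ with maximal span $\nu$, then the left side equals $\nu\sum_{k\in\mathbb Z}\chi(nb+k\nu+t)+o(1)$. These are the local limit theorems of Durrett (2019, Section 3.5). The tails of $\chi$ are controlled by the standard bound $\sup_z\mathbb P(\Sigma_n\in[z,z+1])=O(n^{-1/2})$.

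In the lattice case, pass to a subsequence along which $nb$ converges modulo $\nu$. In both cases the limit is then a continuous periodic function $\Pi(t)$ with mean value $\int\chi$.

Now repeat the coordinates of $x$ and $v$ a total of $n$ times. The corresponding function from Lemma 3 is

$$
r_n(p)=n\,\mathbb E\psi(\Sigma_n+\operatorname{logit}p),
$$

where $\Sigma_n$ is a sum of $n$ independent copies of $\ell=\ell_{x,v}$. Reweight each copy by $e^{\gamma\ell-\Lambda(\gamma)}$, and write $\widetilde{\mathbb E}$ for the new expectation. The reweighted copies have mean $\Lambda'(\gamma)=0$ and finite positive variance. With $\chi(z)=e^{-\gamma z}\psi(z)$, which decays exponentially at both ends,

$$
r_n(p)=ne^{n\Lambda(\gamma)}\Big(\frac p{1-p}\Big)^\gamma\,\widetilde{\mathbb E}\chi(\Sigma_n+\operatorname{logit}p).
$$

Each $r_n$ is convex. Hence

$$
k(p)=\Big(\frac p{1-p}\Big)^\gamma\Pi(\operatorname{logit}p)
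$$

is a pointwise limit of convex functions, and is convex on $(0,1)$. Also $k(0+)=0$.

If $\Pi$ is positive somewhere, periodicity gives $k(p)\ge cp^\gamma$ with $c>0$ along a sequence $p\to0$. This contradicts the convexity bound $k(p)\le2p\,k(1/2)$. If $\Pi$ is negative somewhere, then $k(p)\to-\infty$ along a sequence $p\to1$. But a convex function on a bounded interval is bounded below. So $\Pi=0$, and $\int\chi=0$.

Finally, the beta integral gives

$$
\int e^{-\gamma z}S(z)\,dz=\frac\pi{\sin\pi\gamma},\qquad\int e^{-\gamma z}S(z)^2\,dz=\frac{(1-\gamma)\pi}{\sin\pi\gamma}.
$$

Therefore $0=\int\chi=-\pi D_{x,v}(\gamma)/\sin\pi\gamma$. $\square$

**Proof of Lemma 5.** Fix $\gamma$, and write $z=(x,v)$ for a scalar pair with $|v|\le v_0$.

First, there are pairs $z_\pm$ with $\Lambda'_{z_+}(\gamma)>0>\Lambda'_{z_-}(\gamma)$. Indeed, Jensen's inequality gives $e^{-\mathbb EV(x+\xi)}\le\mathbb Ee^{-V(x+\xi)}$, and the right side is integrable in $x$. So $\mathbb EV(x+\xi)$ is not constant, and $\mathbb EV'(x+\xi)\ne0$ for some $x$. Apply Equation 6, which uses only Assumption 2, with small $v$ of either sign.

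Second, there is a pair $z_0$ for which $\ell_{z_0}$ is not constant. Otherwise $V'(x+\xi)$ would be almost surely constant for every $x$. The support of $\xi$ contains two points, so the continuous function $V'$ would be periodic. Then $V$ would be linear plus periodic, and $e^{-V}$ would not be integrable.

Take any pair $z$, and consider the four pairs $z,z_0,z_+,z_-$ with positive coefficients $\alpha_i$. We claim that

$$
\sum_i\alpha_i\Lambda_i'(\gamma)=0\quad\Longrightarrow\quad\sum_i\alpha_iD_i(\gamma)=0. \tag{11}
$$

The function $\sum_i\alpha_i\Lambda_i$ has positive second derivative. So positive rational vectors $\alpha'\to\alpha$ give critical points $\gamma'\to\gamma$. Clear the denominators of $\alpha'$, and use the resulting integers as multiplicities of coordinates. Lemma 4 gives $\sum_i\alpha_i'D_i(\gamma')=0$, and the claim follows in the limit.

Because $z_+$ and $z_-$ are included, the hyperplane on the left of Equation 11 meets the open positive orthant. The linear form on the right therefore vanishes on the whole hyperplane, and the two forms are proportional. Thus

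$$
D_z(\gamma)=\frac{D_{z_+}(\gamma)}{\Lambda'_{z_+}(\gamma)}\,\Lambda_z'(\gamma)\qquad\text{for every }z.
$$

The factor is nonzero because $D$ is not identically zero. $\square$

### A.3 Binary coordinates

**Proof of Lemma 6.** By symmetry, take $X=a$. Put $Z=2a(a+\xi)$ and $W=S(-\lambda Z)$. The density of $Z$ is $\delta\,e^{z/2-z^2/(8a^2)}$. Direct calculation, with Gaussian integration by parts for the last equality, gives

$$
F=\mathbb E\log\frac{1+e^{-\lambda Z}}2,\qquad B=4a^2\mathbb EW^2,\qquad H=2\mathbb E[ZW]=4a^2\big[(1-2\lambda)\mathbb EW+2\lambda\mathbb EW^2\big]. \tag{12}
$$

(a) We have $F''>0$, $H'=-2F''$, $I'=\lambda F''$ and $I(0)=0$. These give the monotonicity and the inequalities. At $\lambda=1$, the function $ze^{z/2}S(-z)$ is odd, so $H(1)=0$.

(b) For $\lambda>1/2$, we have $|H|/\delta\le2\int|z|e^{z/2}S(-\lambda z)\,dz<\infty$. Also $\mathbb EW^2/\delta$ increases to a positive limit, so $B/\delta\to\infty$.

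(c) For $\lambda<1/2$, monotone convergence gives $\mathbb EW/\delta\to\infty$. For fixed $\epsilon\in(0,1)$, the event $W>\epsilon$ requires $Z$ to lie below a constant, so it has probability $O(\delta)$. Hence $\mathbb EW^2\le\epsilon\,\mathbb EW+O(\delta)$, and so $\mathbb EW^2/\mathbb EW\to0$. Now use Equation 12.

(d) Here $\lambda Z=(1+\xi/a)\log\frac{1-p}p$, so $W\to p$. Apply dominated convergence in Equation 12, and then use Equation 8. $\square$

**Proof of Lemma 7.** Let $\bar Z=\mathbb E_ue^{\lambda_d\langle y,u-c\rangle}$, where $u$ is uniform on the cube. Then

$$
\bar Z=\prod_j\cosh(\lambda_day_j)\,e^{-\lambda_dy_jc_j},
$$

which has rate $F(\lambda)$ by the law of large numbers. The function $Q(u)=e^{\lambda_d\langle y,u-c\rangle}/\bar Z$ is a density with respect to the uniform law. It defines a product measure whose mean $\bar m$ has coordinates $a\tanh(\lambda_day_j)$.

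Draw $y$, and then draw $u$ from this product measure. Then $\log Q(u)$ is a sum of $d$ i.i.d. terms with mean $I(\lambda_d)$ and bounded variance. Fix $r'\in(I(\lambda),r)$. By Chebyshev's inequality,

$$
\epsilon_d:=\mathbb E\big[Q(u_1)\mathbf 1\{Q(u_1)>e^{r'd}\}\big]\to0 .
$$

Let $\Phi$ be a vector-valued function with $\|\Phi\|\le1$. Truncate $Q$ at $e^{r'd}$. The truncated variable has conditional second moment at most $e^{r'd}$ given $y$. Since the $u_i$ are independent,

$$
\mathbb E\Big[\,\Big\|\sum_ip_iQ(u_i)\Phi(u_i)-\mathbb E_u[Q\Phi]\Big\|\;\Big|\;(p_i)\Big]\le2\epsilon_d+\Big(e^{r'd}\sum_ip_i^2\Big)^{1/2}.
$$

The right side tends to zero in probability. Taking $\Phi=1$ and $\Phi(u)=u/(a\sqrt d)$ gives $Z/\bar Z\to1$ and $\|m-\bar m\|/\sqrt d\to0$. The two stated limits hold for $\bar m$ by the law of large numbers, and hence also for $m$. $\square$

### A.4 The two constructions

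Below, $o(\cdot)$ and $O(\cdot)$ for random quantities hold in probability. Given the noisy test input $y$ and a reference point $x^\circ$, define the *$\lambda$-weight* of a point $z$ by

$$
\omega_\lambda(z)=\exp\big(-\lambda(\|y-z\|^2-\|y-x^\circ\|^2)/2\big).
$$

We use three facts.

1. If a conditional expectation of a nonnegative variable has rate at most $c$, then so does the variable. This is Markov's inequality.
2. If $\lambda'\ge\lambda$, then $\sum_z\omega_{\lambda'}(z)\le(\sum_z\omega_\lambda(z))^{\lambda'/\lambda}$. In particular, a collection whose weight is negligible relative to one point at $\lambda$ remains negligible, uniformly over $\lambda'\ge\lambda$.
3. Both supports lie in a ball of radius $O(\sqrt d)$. So the squared error divided by $d$ is bounded, and a vanishing share of the weight moves the output by $o(\sqrt d)$. Also, replacing $\lambda$ by $\lambda_d\to\lambda$ changes the weights uniformly by a factor $e^{o(d)}$, and so changes no rate.

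**Proof of Lemma 8.** By symmetry, let the test point be $x=x^\circ=(c_1,s\sqrt d/2)$, and call its twin $x^-$. A negative last coordinate multiplies the $\lambda$-weight of a point by a common factor of rate $-\lambda s^2/2$.

In a sample of size $n\in\{N,N'\}$, let $n_k^\pm$ count the draws with label $k$ and sign $\pm$. For either sign,

$$
\sum_{k\ge2}n_k^\pm=(1/2+o(1))n,\qquad\mathbb E\sum_{k\ge2}(n_k^\pm)^2\le n+n^2/K .
$$

The counts are independent of the codebook and the test noise. So Lemma 7 applies to each sign separately, with $p_k\propto n_k^\pm$ for $k\ge2$, at any positive limiting parameter up to $\lambda$. It shows that, among labels $k\ge2$, the negative sign carries a vanishing share of the weight.

*Sample size $N$.* Label 1 is absent with probability tending to one, since $N/K\to0$. By Lemma 7, the squared error divided by $d$ tends to $B(\lambda)$ in probability. By Fact 3, it also converges in expectation.

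*Sample size $N'$.* Let $\mathcal E$ be the event that $n_1^+=0$ and $n_1^-\ge1$. Its probability tends to $e^{-1}(1-e^{-1})>1/5$. We bound the error on $\mathcal E$ for every $\lambda'=1/\tau$ at once.

The points with labels $k\ge2$ have total $\lambda_1$-weight of rate $r+F(\lambda_1)$. By Equation 9, this is negligible relative to the weight of $x^-$. By Fact 2, the squared error on $\mathcal E$ is $(s^2+o(1))d$, uniformly over $\lambda'\ge\lambda_1$. This gives the first lower bound.

For $\lambda'\le\lambda_1$, let $m(\lambda')$ be the weighted mean of the points with labels $k\ge2$. All points of the support have the same norm, so the weights are proportional to $e^{\lambda'\langle y,z\rangle}$. The derivative of $\langle y,m(\lambda')\rangle$ is therefore a variance, and is nonnegative. By Lemma 7,

$$
\langle y,x-m(\lambda')\rangle\ge\langle y,x-m(\lambda_1)\rangle=(H(\lambda_1)/2+o(1))d .
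$$

Equations 8 and 9 give $\lambda_1H(\lambda_1)/2>r-I(\lambda_1)>0$. Since $\|y\|^2/d\to a^2+1+s^2/4$, the Cauchy–Schwarz inequality gives $\|m(\lambda')-x\|^2\ge(J-o(1))d$, uniformly over $\lambda'\le\lambda_1$.

On $\mathcal E$, the output is $\theta x^-+(1-\theta)m(\lambda')$ for some $\theta\in[0,1]$. We have $\langle x^--x,\,m(\lambda')-x\rangle\ge0$, because $x$ has the largest possible last coordinate. So the squared error is at least

$$
\theta^2s^2d+(1-\theta)^2(J-o(1))d\ge\big(\tfrac12\min(s^2,J)-o(1)\big)d .
$$

This bound holds on $\mathcal E$ simultaneously for all $\lambda'>0$. Taking expectations gives the second lower bound. $\square$

**Proof of Lemma 9.** Suppose the test point is an anchor or a satellite. By symmetry, let its label be 1. Take $x^\circ=(c_1,0,s\sqrt d)$, and condition on the test point and its noise. Each weight is a product of factors from the three coordinate blocks. At parameter $\lambda_0$, these factors are as follows.

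*First block.* The factor is 1 for a training point with label 1. For any other label, and for a background point, its conditional mean has rate $F(\lambda_0)=-I(\lambda_0)-\lambda_0H_0/2$.

*Second block.* The factor is 1 except for satellites. Let $y^{(2)}$ be the second block of $y$, so that $\|y^{(2)}\|^2\le(1+b^2+o(1))d$. For a satellite, the conditional mean of the factor is

$$
e^{-\lambda_0b^2d/2}\prod_j\cosh\big(\lambda_0by^{(2)}_j\big)\le\exp\big(-\lambda_0b^2d/2+\lambda_0^2b^2\|y^{(2)}\|^2/2\big).
$$

This has rate at most $-\lambda_0(1-\lambda_0)b^2/4=-G$. The factor is conditionally independent of the first block.

*Third block.* The factor is 1 except for anchors. All anchors share a factor of rate $\alpha$. Here $\alpha=\lambda_0s^2/2$ if the test point is an anchor, and $\alpha=-\lambda_0s^2/2$ if it is a satellite.

*Sample size $N=dK$.* Anchor 1 is present with probability tending to one, and its $\lambda_0$-weight has rate $\alpha\ge-\lambda_0s^2/2$. By Fact 1, the remaining points satisfy the following bounds.

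| Training points | Upper bound on the rate of their total $\lambda_0$-weight |
|---|---|
| Other anchors | $\alpha-\lambda_0H_0/2$ |
| Background, and satellites with other labels | $-\lambda_0H_0/2$ |
| Satellites with label 1 | $-G$ |

Each bound is below $\alpha$, since $s^2<H_0$ and $G>2H_0$. For large $d$ we have $\lambda_d>\lambda_0$, so by Fact 2 the output is within $o(\sqrt d)$ of anchor 1. The squared error is therefore at most $(b^2+s^2+o(1))d$.

The test point is a background point with probability $\varepsilon$. In that case the squared error is at most the squared diameter of the support, which is at most $(4a^2+4b^2+s^2)d$. This proves the first bound.

*Sample size $N'$.* Let the test point be a satellite, which happens with probability at least $1/3$. The sample contains $(\varepsilon+o(1))N'$ background points. By Lemma 7, their total $\lambda$-weight has rate

$$
\beta=I(\lambda)+H_0+F(\lambda)=H_0-\lambda H_1/2 .
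$$

We show that the anchors and the satellites have smaller rates.

Consider one copy of each of the $K$ anchors. By the estimates above and Fact 2, anchor 1 dominates their total $\lambda$-weight. This total therefore has rate $-\lambda s^2/2$. Now condition on the whole codebook as well. The expected weight of the anchors in the sample is at most $N'/K$ times this total. By Fact 1 and Equation 10, their rate is at most

$$
\Gamma+H_0-\lambda s^2/2<\beta .
$$

For the satellites, return to conditioning only on the test point and its noise. Since $F(\lambda_0)<-I(\lambda_0)$, their expected total $\lambda_0$-weight has rate at most $\Gamma+H_0-G=-H_0$. By Facts 1 and 2, their total $\lambda$-weight has rate at most

$$
-\lambda H_0/\lambda_0<-\lambda H_1/2<\beta .
$$

So the background carries all but a vanishing share of the weight. By Fact 3, this remains true at $\lambda_d$. By Lemma 7, the squared error in the first block alone is $(B(\lambda)+o(1))d$. This proves the second bound. $\square$
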